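\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{On the Boundary Between Noisy and Clean Edge Features\\ for Graph Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fountoulakis, He, Lattanzi, Perozzi, Tsitsulin and Yang analyzed graph attention on the contextual stochastic block model with Gaussian edge features of signal-to-noise ratio $\theta$. They treated noisy edge features, $\theta=O(1)$, and clean ones, $\theta=\omega(\sqrt{\log n})$. We determine how far both results extend for attention scores that are convex in the edge features. This class contains their linear score and the original GAT score. For average degrees $D$ with $\log n\log\log n\ll D\le e^{o(\sqrt{\log n})}$ we find the perfect classification threshold, with its constant, for every $\theta$. The noisy and clean regimes meet at $\theta\asymp\sqrt{\log n}/\log D$. The lower bound allows scores and values to depend arbitrarily on the node features, and it also holds when $n^{o(1)}$ parameters are fitted to all the labels. It gives a quadratic separation between architectures. If the graph alone is uninformative and the features have constant signal-to-noise ratios, then the best error rate of one convex head is $e^{-\Theta(\sqrt D\log D)}$, while a clipped score, or two linear heads, achieve $e^{-\Omega(D)}$.
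\end{abstract}

\section{Introduction}

In many graph datasets the edges carry features of their own, such as the size of a transaction or a measured similarity. These features can indicate which neighbors of a node deserve to be trusted. Graph attention~\cite{GAT} uses them by giving each edge a score and averaging the neighbors with the softmax of the scores. We study how informative the edge features must be for this to improve on plain averaging, that is, on graph convolution.

\subsection{Motivation and goals}

Fountoulakis et al.~\cite{FHL} posed this question for the contextual stochastic block model (CSBM) with $n$ nodes and Gaussian edge features. Let $\theta$ be the signal-to-noise ratio of an edge feature. For $\theta=\omega(\sqrt{\log n})$ they showed that a linear score removes the harmful edges, which lowers the threshold for classifying all nodes correctly. For $\theta=O(1)$ they concluded that attention has the same threshold as convolution, up to constants. They left open the range in between. They also listed as limitations that their lower bounds fix the classifier in advance and concern only perfect classification.

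One might expect the transition to occur at constant $\theta$, because almost all edges can be labelled correctly once $\theta\to\infty$. For the score used in~\cite{FHL}, and for the original GAT score, this is false on sparse graphs. These scores are convex. If a convex score is steep enough to tell typical edges apart, then it is at least as steep in one of the tails. Somewhere in the graph a single outlying edge then outweighs a whole neighborhood. Our goal is to compute the exact cost of this effect, and to show that it persists under any processing of the node features within the head.

\subsection{Contributions}

Let $p$ and $q$ be the intra- and inter-class edge probabilities, $D=n(p+q)/2$, and $m$ the signal-to-noise ratio of a node feature. In this summary $p\ge q$. In items 1--3 we take $\log n\log\log n\ll D\le e^{o(\sqrt{\log n})}$.

\begin{enumerate}
\item \textit{The exact threshold for every edge signal.} For the layer of~\cite{FHL} with the best convex score, and $m=o(1)$, the threshold for perfect classification is
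\[
m^2\cdot\frac n2\cdot\frac{(Rp-q)^2}{R^2p+q}=2\log n,\qquad R=D^{\theta/\sqrt{2\log n}}.
\]
A linear score attains it.
\item \textit{A matching lower bound for general and trained heads.} We also find the exact threshold when the score and the value are arbitrary functions of the two node features. For small $m$ the only change is that $D\log n$ replaces $D$ in the formula for $R$. Both lower bounds hold simultaneously for all parameter values of an architecture of size $n^{o(1)}$.
\item \textit{The boundary between noisy and clean.} The clean threshold is attained once $\theta\gg\sqrt{\log n}/\log D$. If $\theta\ll\sqrt{\log n}/\log D$ and $p/q$ is bounded away from $1$, then no convex head improves on graph convolution even by a constant factor.
\item \textit{A quadratic separation.} Let $p=q$ and let $m,\theta$ be constants. One convex head has optimal error rate $e^{-\Theta(\sqrt D\log D)}$, and its threshold for perfect classification is at degree $\Theta(\log^2n/(\log\log n)^2)$. We determine both constants. A clipped score, or two linear heads, have error rate $e^{-\Omega(D)}$ and need only degree $O(\log n)$.
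\end{enumerate}

\section{Relevant Work}

The closest work is~\cite{FHL}. It builds on the analysis of graph convolution on the CSBM~\cite{DSMM} in~\cite{BFJ21}, and on the analysis of attention computed from node features in~\cite{Retro}. The thresholds in~\cite{FHL} are given up to constant or slowly growing factors, and the lower bounds come from Sudakov's inequality for a fixed classifier. The scores allowed there are Lipschitz functions of a linear form, and the scores constructed there are linear. Our class contains the latter and is not comparable with the former. Proposition~\ref{prop:fix} shows that our lower bounds need convexity.

Later analyses of attention on the CSBM include~\cite{Jav,Ma25,Ma26}, all with scores computed from node features. In~\cite{Ma25} and~\cite{Ma26} the authors show that softer attention is preferable when the features are noisy, using a signal-to-noise ratio of the output. The obstruction in our paper does not show up in the mean and variance. In the setting of item 4, a linear score of constant slope has squared mean over variance of order $D$, just as a clipped score has.

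In~\cite{BAY} the authors separate GAT from GATv2 by showing that GAT ranks the neighbors in the same order for every node. It is observed in~\cite{FHL} that this issue does not arise with independent edge features, so that no deeper score is needed in their analysis. We show that between their two regimes a deeper score does help, for a different reason. Block models with edge labels have also been studied for unrestricted algorithms~\cite{HLM,YP}. Our lower bounds concern an architecture and are not information-theoretic. We know of no earlier determination of the threshold for linear or GAT scores at intermediate $\theta$.

Several ingredients are known. A large deviation of a heavy-tailed sum is typically caused by one large term~\cite{Nag,DDS}, and sums of random exponentials are studied in~\cite{BBM}. Those results concern a given distribution, whereas we need a bound that is uniform over all heads. We use Cram\'er's change of measure, the fourth moment method~\cite{Ber}, and VC theory~\cite{BEHW,KM,AB}. Saturating messages arise as Bayes rules in~\cite{Wei,BFJ23}. Clipping of attention scores is used in practice~\cite{Bello}, and the use of a second head to linearize a softmax appears in~\cite{vO}.

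\section{Preliminaries}

\subsection{The contextual stochastic block model with edge features}

We use the model of~\cite{FHL}. The labels $y_1,\dots,y_n$ are independent and uniform in $\{\pm1\}$. Given the labels, all of the following are independent. Two distinct nodes are adjacent with probability $p$ if their labels agree and $q$ otherwise. Node $i$ has a feature $x_i\sim N(y_i\mu,\sigma^2\mathrm{Id}_d)$, and an edge $\{i,j\}$ has a feature $E_{ij}\sim N(y_iy_j\nu,\zeta^2\mathrm{Id}_h)$. We write $N_i$ for the set of neighbors of $i$, and
\[
m=\frac{\|\mu\|}{\sigma},\quad \theta=\frac{\|\nu\|}{\zeta},\quad D=\frac{n(p+q)}2,\quad
a=\frac{\max(p,q)}{p+q},\quad \bar a=1-a,\quad \rho=a-\bar a=\frac{|p-q|}{p+q}.
\]
All parameters may depend on $n$. The thresholds involve two functions,
\[
G(R)=\frac{aR-\bar a}{\sqrt{aR^2+\bar a}}\quad(1\le R\le\infty),\qquad
I=I(m)=\E\tanh^2(m^2+mg),\quad g\sim N(0,1).
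\]
The first measures the quality of an average in which the more frequent type of edge has $R$ times the weight of the other type. It grows from $G(1)=\rho$ to $G(\infty)=\sqrt a$. The second measures the information in one node feature, and $I\sim m^2$ as $m\to0$.

\subsection{Assumptions}

\begin{assumption}\label{as:1}
$D=\omega(\log n\log\log n)$, $D=n^{o(1)}$ and $m=o(\sqrt{\log n})$.
\end{assumption}

The lower bound on $D$ is weaker than the bound $\Omega(\log^2n)$ assumed in~\cite{FHL}. The condition on $m$ says that a node's own feature is far from sufficient for perfect classification. Our constructions use one more condition. It holds for all polylogarithmic degrees, and also throughout the range $\omega(1)\le\theta\le O(\sqrt{\log n})$ left open in~\cite{FHL}.

\begin{assumption}\label{as:2}
Either $\log D=o(\sqrt{\log n})$ or $\theta\to\infty$.
\end{assumption}

\subsection{Graph attention}

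An attention head with score $\Psi$ and value $v$ outputs
\[
\hat x_i=\sum_{j\in N_i}\gamma_{ij}\,v(x_i,x_j),\qquad
\gamma_{ij}=\frac{\exp\Psi(x_i,x_j,E_{ij})}{\sum_{l\in N_i}\exp\Psi(x_i,x_l,E_{il})},
\]
and predicts the sign of $\hat x_i$. The denominator does not affect the sign, so we work with
\begin{equation}\label{eq:S}
S_i=b(x_i)+\sum_{j\in N_i}v(x_i,x_j)\exp\Psi(x_i,x_j,E_{ij}).
\end{equation}
We call the summands \emph{messages}. Node $i$ is classified correctly if $y_iS_i>0$, and the classification is \emph{perfect} if this holds for all $i$. The term $b$ accounts for a self-loop whose score and value depend on $x_i$. A bias or an additive skip connection can be absorbed in $v$ and $b$, because the attention coefficients sum to one.

A \emph{convex head} is a triple $(b,v,\Psi)$ of real Borel functions such that $\Psi$ is convex in its last argument. We impose no bound on norms or Lipschitz constants. Examples of such scores are the GAT score $\mathrm{LeakyReLU}(s_1^Tx_i+s_2^Tx_j+s_3^TE_{ij})$, and dot-product scores in which $E_{ij}$ enters linearly through the key or a bias. A \emph{plain head} is a convex head with $b=0$, $v=w^Tx_j$ and $\Psi=\Psi(E_{ij})$. This is the layer of~\cite{FHL} with a convex score. Graph convolution is the plain head with $\Psi=0$.

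An \emph{architecture of size $W$} is a program with $W$ real parameters that evaluates $b,v,\Psi$ in at most $W$ steps. Each step is an arithmetic operation, an evaluation of $\exp$, or a branch on a comparison. A GAT head with scalar output has size $O(d+h)$. We say that a class of heads \emph{fails} if both of the following hold.
\begin{enumerate}
\item[(F1)] Every sequence of heads from the class, chosen with knowledge of the model parameters, classifies perfectly with probability $o(1)$.
\item[(F2)] For every architecture of size $n^{o(1)}$, with probability $1-o(1)$ no parameter value gives a head in the class that classifies perfectly.
\end{enumerate}
Property (F2) covers every training procedure, including those that see all the labels.

\section{Results}

We first treat plain heads and then all convex heads. In the last part we compare them with two other architectures. Full proofs are in the appendices.

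\subsection{Plain heads}

\begin{theorem}\label{thm:plain}
Let Assumption~\ref{as:1} hold, let $m=o(1)$, fix $\eps\in(0,1)$, and put $R=D^{\theta/\sqrt{2\log n}}$.
\begin{enumerate}
\item If $m^2DG(R)^2\ge(2+\eps)\log n$ and Assumption~\ref{as:2} holds, then a plain head with a linear score classifies perfectly with probability $1-o(1)$.
\item If $m^2DG(R)^2\le(2-\eps)\log n$, then plain heads fail.
\end{enumerate}
\end{theorem}

\textit{Proof sketch.} Scale the messages so that a typical one has size $1$. Near the threshold, a typical $y_iS_i$ is of order $\sqrt{D\log n}$. The largest edge noise in the graph is about $\sqrt{2\log n}$, so a score of slope $\alpha$ gives some edges a weight of about $e^{\alpha\sqrt{2\log n}}$. Among the edges that are almost this extreme, one leads to a value of order $\sqrt{\log n}$ with the wrong sign. This forces $e^{\alpha\sqrt{2\log n}}\le D^{1/2+o(1)}$. The weights of the two edge types then differ by a factor $e^{2\alpha\theta}\le R^{1+o(1)}$. For part 1 we take a slope below this limit and apply a Chernoff bound after truncation. For part 2 we use the argument sketched after Theorem~\ref{thm:convex}.

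\textit{Discussion of Theorem~\ref{thm:plain}.} The condition $m=o(1)$ holds at the threshold if $\rho=\Omega(1)$, and also if $\theta=\Omega(1)$ and $D=\Omega(\log^2n)$.

Part 1 shows that the negative result for noisy edge features in~\cite{FHL} needs a lower bound on $\rho$, which is missing from its statement. Take $D=\log^2n$, $\theta=1$ and $\rho=1/\log n$. That statement asserts failure for all $m$ up to order $\sqrt{\log n}$, but a linear score succeeds at $m=3/\log\log n$. For $\rho=\Omega(1)$ and convex scores, Corollary~\ref{cor:scale} confirms the conclusion of~\cite{FHL} and extends it to growing $\theta$.

\subsection{General convex heads}

A general head has many more ways to defend itself against outliers. It can bound the values, lower the score of suspicious neighbors, or let the slope depend on both endpoints. The next theorem shows that bounding the values is already optimal.

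\begin{theorem}\label{thm:convex}
Let Assumption~\ref{as:1} hold, fix $\eps\in(0,1)$, and put $R=(D\log n)^{\theta/\sqrt{2\log n}}$.
\begin{enumerate}
\item If $IDG(R)^2\ge(2+\eps)\log n$ and Assumption~\ref{as:2} holds, then a head with a linear score $\Psi(E_{ij})$ and a bounded value $v(x_j)$ classifies perfectly with probability $1-o(1)$.
\item If $IDG(R)^2\le(2-\eps)\log n$, then convex heads fail.
\end{enumerate}
\end{theorem}

\textit{Proof sketch.} For part 2 we find $n^{1-o(1)}$ independent neighborhoods in the graph. It then suffices to show that every head errs on one neighborhood with probability at least $n^{-1+c}$. The messages need not have any moments, so we normalize them by an extreme quantile. If a head is accurate, then its typical margin exceeds this quantile, since otherwise one large message would cause an error. Convexity turns the quantile bound into an inequality between the mean messages on the two types of edges. We use that inequality to construct a change of measure that reverses the order of the mean outputs of the two classes. Below the threshold its relative entropy is less than $(1-\Omega(1))\log n$, so an accurate head would remain accurate after the change. This is a contradiction.

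In the next statement, ``the threshold is $m_*$'' means that, for every fixed $\eps\in(0,1)$, a plain head with a linear score succeeds at $m=(1+\eps)m_*$ and convex heads fail for $m\le(1-\eps)m_*$.

\begin{corollary}\label{cor:scale}
Let $D=\omega(\log n\log\log n)$ and $\log D=o(\sqrt{\log n})$.
\begin{enumerate}
\item If $\theta=\omega(\sqrt{\log n}/\log D)$, then the threshold is $2\sqrt{\dfrac{\log n}{n\max(p,q)}}$.
\item If $\theta=o(\sqrt{\log n}/\log D)$ and $\rho=\Omega(1)$, then the threshold is $2\,\dfrac{p+q}{|p-q|}\sqrt{\dfrac{\log n}{n(p+q)}}$, and graph convolution attains it.
\end{enumerate}
\end{corollary}

\textit{Discussion of Theorem~\ref{thm:convex}.} The two expressions are the clean and noisy thresholds of~\cite{FHL}, now with constants. Neither range of $\theta$ can be enlarged. Indeed, if $p/q$ is a fixed positive number and $\theta\asymp\sqrt{\log n}/\log D$, then $R$ is bounded away from $1$ and $\infty$, so $G(R)$ stays strictly between its two limits. At $D=\log^2n$ the transition is at $\theta\asymp\sqrt{\log n}/\log\log n$. At this density, the clean condition of~\cite{FHL} can therefore be relaxed for convex scores by a factor of order $\log\log n$ and no more.

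\subsection{Error rates, clipped scores and two heads}

The cost of convexity is largest when $p=q$, where the edge features are the only link between the label of a node and those of its neighbors. The \emph{error rate} of a head is $P(y_1S_1\le0)$, the expected fraction of misclassified nodes.

\begin{theorem}\label{thm:rate}
Let $p=q$, and let $m,\theta>0$ be constants.
\begin{enumerate}
\item If $D\to\infty$ and $D=o(\sqrt n)$, then the infimum of the error rate over convex heads is
\[
\exp\Big(-\big(\tfrac38+o(1)\big)\,\theta\sqrt{ID}\,\log D\Big).
\]
\item Let Assumption~\ref{as:1} hold, fix $\eps\in(0,1)$, and put
\[
D_*=\frac{16}{9I\theta^2}\cdot\frac{\log^2n}{(\log\log n)^2}.
\]
If $D\ge(1+\eps)D_*$, then a convex head classifies perfectly with probability $1-o(1)$. If $D\le(1-\eps)D_*$, then convex heads fail.
\end{enumerate}
\end{theorem}

\textit{Proof sketch.} The estimates behind Theorem~\ref{thm:convex} hold for a general target error $e^{-L}$ in place of $1/n$. Here $R\to1$ and $G(R)\sim\frac12\log R$, so the threshold equation becomes $ID\theta^2\log^2(DL)=16L^2$. We solve it once for $L$ and once for $D$.

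Write $\clip_K(z)=\max(-K,\min(K,z))$.

\begin{proposition}\label{prop:fix}
There are absolute constants $c,C>0$ such that, for all $n\ge2$ and all model parameters, each of the following achieves error rate at most $C\exp(-cD\min(m,1)^2\min(\theta,1)^2)$.
\begin{enumerate}
\item One head with a linear value, whose score is $\clip_1$ applied to a linear function of $E_{ij}$.
\item The sign of a linear combination of the outputs $\hat x_i$ of two plain heads with linear scores.
\end{enumerate}
\end{proposition}

\textit{Proof sketch.} A clipped score makes the messages sub-Gaussian. The difference of two nearly uniform heads approximates the empirical covariance of edge and node features, which has sub-exponential summands.

\textit{Discussion of Theorem~\ref{thm:rate}.} For constant $m$ and $\theta$, both architectures in Proposition~\ref{prop:fix} classify perfectly once $D\ge C'\log n$. One convex head needs almost the square of this degree. Up to scaling and an additive constant, $\clip_1(z)$ equals $\mathrm{LeakyReLU}(z+1)-\mathrm{LeakyReLU}(z-1)$, which is a GATv2 score with two hidden units. Hence the model of~\cite{FHL} separates one GAT head both from one GATv2 head and from two GAT heads.

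\section{Conclusion}

We found the exact perfect classification threshold of one attention head whose score is convex in the edge features. On graphs of degree $e^{o(\sqrt{\log n})}$, outlying edges limit the usable slope of the score to order $\log D/\sqrt{\log n}$. This places the boundary between noisy and clean edge features at $\sqrt{\log n}/\log D$. When $p=q$, it also lowers the error exponent to order $\sqrt D\log D$, whereas a clipped score or a second head achieves order $D$.

Our analysis is for one layer with scalar output, and for values that do not depend on the edge features. The perfect classification thresholds assume $D=n^{o(1)}$. When $\theta=O(1)$ and $\log D=\Omega(\sqrt{\log n})$ our lower bounds still hold, but we do not claim that they are sharp. It remains open whether several single-head layers without skip connections are subject to a similar bound.

\appendix

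\section{Elementary results}\label{app:elem}

We write $\bar\Phi(u)=P(N(0,1)>u)$ and set $\sign(0)=1$. Asymptotic inequalities are claimed for large $n$. Implied constants may depend on $\eps$.

\paragraph{Coordinates.} Consider a node with label $y$, and a neighbor with label $y'$, node feature $x$ and edge feature $E$. Let $\hat\mu,\hat\nu$ be unit vectors along $\mu,\nu$, chosen arbitrarily if the mean is zero. Put $s=\sign(p-q)$ and
\[
t=syy',\qquad X=\hat\mu^Tx/\sigma,\qquad \tau=s\tanh(mX),\qquad z=s\hat\nu^TE/\zeta=t\theta+g.
\]
Then $g\sim N(0,1)$, and $t=1$ marks the more frequent type of edge. Let $E^\perp$ be the component of $E$ orthogonal to $\hat\nu$, and let $\xi=(x,E^\perp)$. We describe the neighbor by the point $(\xi,t,g)$.

Let $\bar P$, with expectation $\bar\E$, be the following law. The variables $x,E^\perp,t,g$ are independent, $x$ is the equal mixture of $N(\pm\mu,\sigma^2\mathrm{Id})$, $\bar P(t=1)=a$, and $E^\perp,g$ have their centered Gaussian laws. Then $\bar\E\tau^2=I$. The density of $N(y'\mu,\sigma^2\mathrm{Id})$ with respect to the mixture is $1+y'\tanh(mX)=1+yt\tau$. Define
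\[
\Lambda=D\bar P,\qquad d\Lambda_y=(1+yt\tau)\,d\Lambda .
\]
Given $y_i=y$, each of the other $n-1$ nodes is, independently, a neighbor of $i$ with its point in a set $A$ with probability $\Lambda_y(A)/n$.

\begin{lemma}\label{lem:I}
There are absolute constants $c_0,C_0>0$ with $I\ge c_0\min(m,1)^2$ and $\bar\E\tau^4\le C_0I^2$. Moreover, $I/m^2\to1$ as $m\to0$.
\end{lemma}

\begin{proof}
Since $\bar P(|X|\ge1)\ge\bar\Phi(1)$, we have $I\ge\bar\Phi(1)\tanh^2m$. The second bound follows from this and $|\tau|\le\min(1,m|X|)$. The limit follows by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:G}
The function $G$ is nondecreasing. For $R\ge1$ and $k\ge0$,
\[
G(R)\ge\max\Big\{\rho,\frac{1-1/R}2\Big\},\qquad G(R)^2\ge a\Big(1-\frac2R\Big),\qquad G(R^{1+k})\le(1+k)R^kG(R).
\]
\end{lemma}

\begin{proof}
With $\phi=1/R$ we have $G(R)=(a-\bar a\phi)/\sqrt{a+\bar a\phi^2}$, which is nonincreasing in $\phi$. The numerator is at least $\rho$ and at least $a(1-\phi)$. The squared denominator is at most $1$ and at most $a(1+\phi^2)$. This gives the first two bounds. For the third, write $aR-\bar a=\rho+a(R-1)$, use $R^{1+k}-1\le(1+k)R^k(R-1)$, and note that $aR^2+\bar a$ increases with $R$.
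\end{proof}

\paragraph{Constants.} Given $\eps\in(0,1)$, we fix a large $R_0>2$ and then a small $\delta\in(0,1/4]$ such that
\begin{equation}\label{eq:Gamma}
\Gamma:=\max\{(1-2/R_0)^{-1/2},\,(1+2\delta)R_0^{2\delta}\}\quad\text{satisfies}\quad \frac{\Gamma^2}{(1-\delta)^2}\le1+\frac\eps5 .
\end{equation}
Lemma~\ref{lem:G} gives
\begin{equation}\label{eq:cont}
G(\infty)\le\Gamma G(R)\ \text{ if }R\ge R_0,\qquad G(R^{1+2\delta})\le\Gamma G(R)\ \text{ if }R\le R_0 .
\end{equation}

\begin{lemma}[Fourth moment bound]\label{lem:fourth}
Let $Z$ be a constant plus the sum of a function $f$, with $|f|\le1$, over a Poisson process of finite intensity. Then $P(Z\le\E Z+u)\ge u^2/20$ for $0<u\le1$. Consequently, for a sequence of such variables and a fixed $k$, $P(Z\le k)=o(1)$ implies $\E Z\ge k-o(1)$.
\end{lemma}

\begin{proof}
Let $Y=Z-\E Z$ and $V=\E Y^2$. The second and fourth cumulants of $Y$ are the integrals of $f^2$ and $f^4$ against the intensity, so $\E Y^4\le3V^2+V$. If $V\le u^2/2$, then Chebyshev's inequality gives $P(Y\le u)\ge1/2$. Otherwise $\E Y^4\le5V^2/u^2$, and H\"older's inequality gives $(\E|Y|)^2\ge V^3/\E Y^4\ge Vu^2/5$. Since $\frac12\E|Y|=\E[-Y\mathbf 1_{Y<0}]\le\sqrt{VP(Y<0)}$, the claim follows.
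\end{proof}

The \emph{star} of node $i$ consists of $y_i$, $x_i$ and the points of its neighbors. It determines $y_iS_i$. In the \emph{Poisson star} $\mathcal S$, the label $y$ is uniform. Given $y$, the center has a feature $x_0\sim N(y\mu,\sigma^2\mathrm{Id})$, and the neighbors form an independent Poisson process with intensity $\Lambda_y$. Let $\mathcal S'$ be $\mathcal S$ conditioned on having at most $2D$ neighbors. By the Chernoff bound, the two laws differ by at most $e^{-D/3}$ in total variation.

\begin{lemma}[Independent stars]\label{lem:stars}
\leavevmode
\begin{enumerate}
\item If $D\to\infty$ and $D=o(\sqrt n)$, then the law of the star of node $1$ is at least $\frac12$ times the law of $\mathcal S'$.
\item Under Assumption~\ref{as:1}, the CSBM can be coupled with $n_0=\lfloor n/D^3\rfloor$ independent copies of $\mathcal S'$ so that, with probability $1-o(1)$, every copy is the star of some node.
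\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $n'\ge n/2$, $n'\pi_1=\frac{np}2(1+o(1/D))$ and $n'\pi_2=\frac{nq}2(1+o(1/D))$. Since $D^2=o(n)$, uniformly over $k=k_1+k_2\le2D$ we have
\begin{equation}\label{eq:poisson}
\frac{n'!}{k_1!\,k_2!\,(n'-k)!}\,\pi_1^{k_1}\pi_2^{k_2}(1-\pi_1-\pi_2)^{n'-k}
=(1+o(1))\,e^{-D}\frac{(np/2)^{k_1}(nq/2)^{k_2}}{k_1!\,k_2!}.
\end{equation}
Given the label of the center and the numbers $k_1,k_2$ of intra- and inter-class neighbors, the features have the same law in the CSBM and in $\mathcal S$. Taking $n'=n-1$, $\pi_1=p/2$ and $\pi_2=q/2$ proves part 1.

For part 2 we explore the graph in $4n_0$ rounds. In each round we take the first unused node as the center. We reveal its neighbors and its star, and mark it and its neighbors as used. We stop if a center has more than $2D$ neighbors. This has probability at most $ne^{-D/3}=o(1)$. Until then, $O(n/D^2)$ nodes are used.

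Condition on the earlier rounds. All that is known about an unused node is that it is not adjacent to an earlier center. Hence the unused nodes have independent, identically distributed labels, with odds $((1-p)/(1-q))^{l}=1+O(D^{-2})$ for some integer $|l|\le4n_0$. Their features and their other edges have not been revealed. So the new center has each label with probability $\frac12+o(1)$. Given its label, it has no used neighbor with probability $1-O(1/D)$. Independently, its numbers of unused neighbors follow the multinomial law in~\eqref{eq:poisson}, with $n'\pi_1=\frac{np}2(1+O(D^{-2}))$ and $n'\pi_2=\frac{nq}2(1+O(D^{-2}))$.

The conditional law of the new star is therefore at least $\frac12$ times the law of $\mathcal S'$. Using extra randomness, we can accept the round with conditional probability exactly $\frac12$, in such a way that an accepted star has conditional law $\mathcal S'$. After the exploration ends, we continue with fair coins and auxiliary independent copies of $\mathcal S'$. The accepted stars are then independent copies of $\mathcal S'$. With probability $1-o(1)$ there is no early stop and at least $n_0$ of the first $4n_0$ rounds are accepted.
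\end{proof}

\section{Proofs for a single node}

We work with a target error $e^{-L}$, where $L=L(n)$ satisfies
\begin{equation}\label{eq:L}
L\to\infty,\qquad D\to\infty,\qquad L\log D=o(D),\qquad \log D=o(L),\qquad m^2=o(L).
\end{equation}
For $L=\log n$ this follows from Assumption~\ref{as:1}. We treat two settings together.
\begin{itemize}
\item[(C)] The class consists of all convex heads, and $B=DL$.
\item[(P)] The class consists of the plain heads, $m=o(1)$, and $B=D$.
\end{itemize}
In both settings $R=B^{\theta/\sqrt{2L}}$. We fix $\eps\in(0,1)$ and take $R_0,\delta,\Gamma$ from~\eqref{eq:Gamma}.

\begin{proposition}\label{prop:upper}
Assume~\eqref{eq:L}, and assume that $\log D=o(\sqrt L)$ or $\theta\to\infty$. If $IDG(R)^2\ge(2+\eps)L$, then a head in the class, with a linear score, has error rate at most $e^{-(1+c)L}$ in the CSBM, where $c=c(\eps)>0$. In setting \textup{(C)} its value is a bounded function of $x_j$.
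\end{proposition}

\begin{proof}
Take $b=0$ and $\Psi=\alpha z$, where $\alpha=0$ if $\theta=0$, and otherwise
\[
\alpha=\min\Big\{\frac{(1-\delta)\log B}{2\sqrt{2L}},\ \frac{\log R_0}{2\theta}\Big\}.
\]
The hypotheses give $\alpha=o(1)$. Put $R_1=e^{2\alpha\theta}=\min(R^{1-\delta},R_0)$. By~\eqref{eq:cont} and $(1-\delta)(1+2\delta)\ge1$, we have $G(R_1)\ge G(R)/\Gamma$.

In (P) take $v=sX$, so that $\bar\E v\tau=m$ and $\bar\E v^2=1+m^2$. In (C) take $v=\clip_{K_0}(\tau/\sqrt I)$ with $K_0^2=C_0/\delta$. Then $\bar\E v^2\le1$ and $\bar\E v\tau\ge\sqrt I\,(1-\bar\E\tau^4/(K_0^2I^2))$. By Lemma~\ref{lem:I}, in both settings $\bar\E v\tau\ge(1-\delta)\sqrt I$. Hence~\eqref{eq:Gamma} gives
\begin{equation}\label{eq:signal}
D\,(\bar\E v\tau)^2\,G(R_1)^2\ge(2+\eps/2)L .
\end{equation}

Let $g_*=(1+\delta)\sqrt{2L}$. A given node has a neighbor with $|g|>g_*$ with probability at most $2De^{-(1+\delta)^2L}$. Put
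\[
V=\bar\E e^{2\alpha\theta t}\ge1,\qquad \beta=\sqrt{\frac{2L}{DV}},\qquad Y=\beta\,v\,e^{\alpha(t\theta+g)}\mathbf 1_{|g|\le g_*}.
\]
We claim that, uniformly,
\begin{equation}\label{eq:Ysmall}
|Y|\le o(1)\,(1+g^2+v^2).
\end{equation}
We have $e^{\alpha\theta}\le\sqrt{R_0}$, $\beta\le\sqrt{2L/D}=o(1)$ and $e^{\alpha g_*}\le B^{(1-\delta^2)/2}$. For $|g|\le g_*$, convexity of the exponential gives
\[
e^{\alpha|g|}\le1+\frac{|g|}{g_*}e^{\alpha g_*}
\qquad\text{and}\qquad
e^{\alpha|g|}\le\Big(1+\frac{|g|}{g_*}e^{\alpha g_*/2}\Big)^2\le2+\frac{2g^2}{g_*^2}e^{\alpha g_*}.
\]
In (P) the first bound gives $|Y|=O(|v|(\beta+|g|D^{-\delta^2/2}))$. In (C) the second gives $|Y|=O(\beta+g^2(DL)^{-\delta^2/2})$. This proves~\eqref{eq:Ysmall}.

Both $Y$ and $\tau$ are odd in $x$, and $\bar P$ is invariant under $x\mapsto-x$. Also $\bar\E[te^{\alpha\theta t}]=\sqrt V\,G(R_1)$. Using independence under $\bar P$, $\alpha=o(1)$, \eqref{eq:signal} and~\eqref{eq:Ysmall}, we obtain
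\begin{align*}
\int yY\,d\Lambda_y&=\int Yt\tau\,d\Lambda=(1+o(1))\sqrt{2LD}\;\bar\E[v\tau]\,G(R_1)\ge\big(2\sqrt{1+\eps/4}-o(1)\big)L,\\
\int Y^2e^{|Y|}\,d\Lambda_y&=\int Y^2e^{|Y|}\,d\Lambda\le(1+o(1))\beta^2DV=(2+o(1))L .
\end{align*}
Since $e^{-u}-1\le-u+\frac12u^2e^{|u|}$, Markov's inequality gives
\[
P\Big(y\sum_{j\in N_i}Y_j\le0\ \Big|\ y_i=y\Big)\le\Big(1+\frac1n\int(e^{-yY}-1)\,d\Lambda_y\Big)^{n-1}\le e^{-(2\sqrt{1+\eps/4}-1-o(1))L}.
\]
Adding the probability of the truncation event and using $D=e^{o(L)}$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:lower}
Assume~\eqref{eq:L}. If $IDG(R)^2\le(2-\eps)L$, then for large $n$ every head in the class misclassifies the center of $\mathcal S$ with probability at least $e^{-(1-c)L}$, where $c=\min(\delta/8,\eps/20)$.
\end{proposition}

\begin{proof}
Suppose that along a subsequence there are heads with smaller error probability. Passing to a further subsequence, we may assume that $R\le R_0$ throughout or that $R>R_0$ throughout.

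The minimum of the two conditional densities of $x_0$ has integral $2\bar\Phi(m)=e^{-o(L)}$. So we can fix a value of $x_0$ for which
\begin{equation}\label{eq:accurate}
P_y(yS\le0)\le e^{-(1-2c)L}\qquad\text{for both }y=\pm1 .
\end{equation}
Here $P_y$ is the law of the Poisson process with intensity $\Lambda_y$, and $S=b+\sum M$ is a constant plus a sum over its points. The message is $M=v(\xi)e^{\psi(\xi,z)}$, with $\psi$ convex in $z$.

\medskip\noindent\textit{Step 1: the margin exceeds an extreme quantile of the messages.}
Let $\eta=e^{-(1-4c)L}$ and $J=\inf\{u\ge0:\Lambda(|M|>u)\le\eta\}$, which is finite. If $J=0$, then $S=b$ with probability $1-o(1)$ under both laws, contradicting~\eqref{eq:accurate}. We may therefore divide $S$ by $J$. After this,
\begin{equation}\label{eq:quantile}
\Lambda(|M|>1)\le\eta\le\Lambda(|M|\ge1).
\end{equation}
The set $\{|X|>m+2\sqrt L\}$ has $\Lambda$-measure at most $2De^{-2L}\le\eta/2$. Outside it, $1-|\tau|\ge e^{-2m|X|}\ge e^{-o(L)}$. Hence there is a sign $y_*$ with
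\[
\Lambda_{y_*}(y_*M\le-1)\ge\tfrac14\eta\,e^{-o(L)}\ge\eta_1:=e^{-(1-3c)L}.
\]
Under $P_{y_*}$, write the process as the union of two independent Poisson processes, the first of which has total intensity $\eta_1$ and is supported on $\{y_*M\le-1\}$. Let $S'$ be $S$ computed from the second process alone. If the first process is nonempty and $y_*S'\le1$, then $y_*S\le0$. By~\eqref{eq:accurate}, $(1-e^{-\eta_1})P_{y_*}(y_*S'\le1)\le e^{-(1-2c)L}$. It follows that
\begin{equation}\label{eq:margin}
P_{y_*}(y_*S\le1)\le2e^{-cL}+\eta_1=o(1).
\end{equation}

\medskip\noindent\textit{Step 2: convexity limits the contrast between the edge types.}
Let $T_0=\{|X|\le m+2\sqrt{\log D}\}$, so that $\Lambda(T_0^c)\le2/D$. We construct a set $T\subseteq T_0$ with $\Lambda(T^c)=o(1)$ on which $|M|\le1$. Write $\tilde M=M\mathbf 1_T$ and $f_t(\xi)=\E_g|\tilde M(\xi,t,g)|$. We also construct $R'\in[1,\infty]$ and $\chi\ge0$ such that
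\begin{equation}\label{eq:contrast}
\frac{f_t(\xi)}{R'}\le f_{-t}(\xi)+\chi\ \text{ for all }\xi,t,\qquad G(R')\le\Gamma G(R),\qquad D\sqrt I\,\chi=o(1).
\end{equation}
If $R>R_0$, take $T=T_0\cap\{|M|\le1\}$, $R'=\infty$ and $\chi=0$, and use~\eqref{eq:quantile} and~\eqref{eq:cont}.

Now let $R\le R_0$. Then $\theta=O(\sqrt L/\log D)=o(\sqrt L)$. Put $r=(1-\delta)\sqrt{2L}$, and
\[
K=1\ \text{ in (C)},\qquad K=3\sqrt{\frac{\log D}{\delta L}}\ \text{ in (P)}.
\]
In both settings $K\le1$ and $B\le K^2DL\le B^{1+o(1)}$. Call $\xi$ \emph{good} if $|v(\xi)|e^{\psi(\xi,z)}\le K$ for all $|z|\le r$. We show that $\Lambda(\xi\text{ is not good})=o(1)$.

A convex function that exceeds a level at some point of $[-r,r]$ exceeds it on all of $[r,\infty)$ or on all of $(-\infty,-r]$. Under $\bar P$, the variable $z$ is independent of $\xi$ and lies in each of these half-lines with probability at least $\bar\Phi(r+\theta)=e^{-(1-\delta)^2L-o(L)}$. In (C), \eqref{eq:quantile} and $c\le\delta/8$ therefore give
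\[
\Lambda(\xi\text{ is not good})\le\eta/\bar\Phi(r+\theta)\le e^{-\delta L+o(L)}.
\]
In (P) we have $M=w^Tx\,e^{\psi(E^\perp,z)}$ with $w\ne0$. By adding a constant to $\psi$ we may assume $\sigma\|w\|=1$. The event $|w^Tx|>\sqrt{\delta L}$ is independent of $(E^\perp,z)$ and has probability at least $\bar\Phi(\sqrt{\delta L})$. The same argument gives
\[
\Lambda\Big(\max_{|z|\le r}e^{\psi(E^\perp,z)}>(\delta L)^{-1/2}\Big)\le\frac{\eta}{\bar\Phi(r+\theta)\,\bar\Phi(\sqrt{\delta L})}\le e^{-\delta L/2+o(L)}.
\]
Also $\Lambda(|w^Tx|>3\sqrt{\log D})=o(1)$, because $m=o(1)$. Outside these two sets $\xi$ is good.

Define $T=T_0\cap\{\xi\text{ good},\ |g|\le2\sqrt{\log D}\}$. Then $\Lambda(T^c)=o(1)$, and on $T$ we have $|z|\le r$ and $|M|\le K$. Let
\[
\kappa=\frac{2\theta}{r-2\sqrt{\log D}}=o(1).
\]
Fix a good $\xi$ with $v(\xi)\ne0$. The function $F(z)=|v(\xi)|e^{\psi(\xi,z)}/K$ is log-convex, and it is at most $1$ on $[-r,r]$. For $|g|\le2\sqrt{\log D}$, the point $g+t\theta$ is a convex combination of $g-t\theta$ and $tr$, with weight at most $\kappa$ on $tr$. Hence $F(g+t\theta)\le F(g-t\theta)^{1-\kappa}$. Integrating over these $g$ and applying Jensen's inequality gives
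\[
f_t\le K^\kappa f_{-t}^{1-\kappa}.
\]
For the remaining $\xi$ both sides vanish. We bound the concave function $u\mapsto u^{1-\kappa}$ by its tangent at $u=(DL)^{-1/2}$. This gives the first part of~\eqref{eq:contrast}, with
\[
R'=(K^2DL)^{\kappa/2},\qquad \chi=\kappa(DL)^{-1/2}.
\]
We have $\log R'=\frac{1+o(1)}{1-\delta}\log R\le(1+2\delta)\log R$, so the second part follows from~\eqref{eq:cont}. Finally, $\kappa\le4\log R/\log D$, and $\log R\le R-1\le2R_0G(R)$ by Lemma~\ref{lem:G}. Therefore
\[
D\sqrt I\,\chi=\kappa\sqrt{ID/L}=O\Big(\frac{\sqrt{IDG(R)^2/L}}{\log D}\Big)=o(1).
\]

\medskip\noindent\textit{Step 3: a change of measure that keeps the head accurate.}
Write $\phi=1/R'$ and $G'=G(R')$. For each $\xi$ let $t_*=\sign(v)\sign(\tau)$. Let $a_*=a$ if $t_*=1$ and $a_*=\bar a$ otherwise, and let $\bar a_*=1-a_*$. With the convention $0/0=0$, define
\[
\lambda=\frac{(a_*-\bar a_*\phi)_+}{a_*+\bar a_*\phi^2}\in[0,1],\qquad
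u_0(\xi,t)=\sign(v)\,|\tau|\,\lambda\,\mathbf 1_{T_0}\cdot\begin{cases}1&t=t_*,\\ \phi&t=-t_*.\end{cases}
\]
By~\eqref{eq:contrast}, $f_{-t_*}\ge\phi f_{t_*}-\chi$. Since $\tilde M$ has the sign of $v$ and vanishes outside $T_0$,
\begin{align*}
\bar\E[\tilde M(t\tau-u_0)\mid\xi]&=|\tau|\big(a_*(1-\lambda)f_{t_*}-\bar a_*(1+\lambda\phi)f_{-t_*}\big)\\
&\le|\tau|f_{t_*}\big(a_*-\bar a_*\phi-\lambda(a_*+\bar a_*\phi^2)\big)+2|\tau|\chi\ \le\ 2|\tau|\chi .
\end{align*}
As $\int|\tau|\,d\Lambda\le D\sqrt I$, this yields
\begin{equation}\label{eq:dual}
\int\tilde Mu_0\,d\Lambda\ge\Delta-o(1),\qquad\text{where }\Delta=\int\tilde M\,t\tau\,d\Lambda .
\end{equation}

We next bound the size of $u_0$. When $\lambda>0$,
\[
\lambda^2(a_*+\bar a_*\phi^2)=1-\frac{a\bar a(1+\phi)^2}{a_*+\bar a_*\phi^2}.
\]
This is largest for $a_*=a$, where it equals $G'^2$. Hence $\int u_0^2\,d\Lambda\le IDG'^2\le\Gamma^2(2-\eps)L$. The number $\lambda$ is nonincreasing in $\bar a_*/a_*$, so it is also largest for $a_*=a$, and $\lambda\le\sqrt2\,G'$. On $T_0$, Lemma~\ref{lem:I} gives $|\tau|\le\min(1,m|X|)=O(\sqrt{I\log D})$. Thus
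\[
\sup_{T_0}G'|\tau|=O\big(\sqrt{L\log D/D}\big)=o(1),
\]
and $\sup|u_0|=o(1)$. Lemma~\ref{lem:G} gives $|a_*-\bar a_*\phi^2|\le\rho+2(1-\phi)\le5G'$. Averaging first over $t$, we get
\[
\Big|\int u_0^2\,t\tau\,d\Lambda\Big|\le10\int_{T_0}G'^3|\tau|^3\,d\Lambda=o(IDG'^2)=o(L).
\]
Put $u=(1+\delta)u_0$. These bounds and~\eqref{eq:Gamma} show that
\begin{equation}\label{eq:cost}
\sup|u|=o(1),\qquad \int u^2\,d\Lambda_y\le(2-\eps/2)L\quad\text{for }y=\pm1 .
\end{equation}

Let $Q_y$ be the law of the Poisson process with intensity $(1-yu)\,d\Lambda_y$. Its log-likelihood ratio with respect to $P_y$ is $\sum\log(1-yu)+\int yu\,d\Lambda_y$. By~\eqref{eq:cost}, under $Q_y$ this has variance $O(L)$ and mean
\[
\int\big[(1-yu)\log(1-yu)+yu\big]d\Lambda_y=\big(\tfrac12+o(1)\big)\int u^2\,d\Lambda_y\le(1-\eps/4+o(1))L .
\]
By Chebyshev's inequality, it exceeds $(1-\eps/5)L$ with $Q_y$-probability $o(1)$. From~\eqref{eq:accurate} and $c\le\eps/20$ we conclude that
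\begin{equation}\label{eq:Qaccurate}
Q_y(yS\le0)\le e^{(1-\eps/5)L}P_y(yS\le0)+o(1)=o(1).
\end{equation}

\medskip\noindent\textit{Step 4: the contradiction.}
Let $\tilde S=b+\sum\tilde M$. The four intensities are at most $4\Lambda$, so $\tilde S=S$ with probability $1-o(1)$ under each of $P_{\pm1}$ and $Q_{\pm1}$. Since $|\tilde M|\le1$, Lemma~\ref{lem:fourth} applies to $\pm\tilde S$. Using~\eqref{eq:margin} for $y_*$ and~\eqref{eq:accurate} for $-y_*$, we obtain
\[
2\Delta=\E_{P_1}\tilde S-\E_{P_{-1}}\tilde S\ge1-o(1).
\]
In the same way, \eqref{eq:Qaccurate} gives $\E_{Q_1}\tilde S-\E_{Q_{-1}}\tilde S\ge-o(1)$. On the other hand,
\[
(1-u)(1+t\tau)-(1+u)(1-t\tau)=2(t\tau-u),
\]
so~\eqref{eq:dual} gives
\[
\E_{Q_1}\tilde S-\E_{Q_{-1}}\tilde S=2\Delta-2(1+\delta)\int\tilde Mu_0\,d\Lambda\le-2\delta\Delta+o(1)\le-\delta+o(1).
\]
This is a contradiction.
\end{proof}

\section{Proofs of the main results}

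We use two published results.
\begin{itemize}
\item[(V1)] Suppose that membership in a family of sets with $W$ real parameters is decided by a program with at most $k$ arithmetic operations, exponentials and branches on comparisons. Then the family has VC dimension $O(k^2W^2)$. See~\cite{KM} and~\cite[Theorem 8.14]{AB}.
\item[(V2)] Suppose that a suitably measurable family of sets has VC dimension at most $V\ge1$, and take $n_0\ge\max(V,8/\eps_0)$ independent samples from a probability measure. The probability that some set of measure at least $\eps_0$ in the family contains no sample is at most $2(2en_0/V)^V2^{-\eps_0n_0/2}$~\cite{BEHW}. The measurability condition holds for the families in (V1).
\end{itemize}

\begin{proof}[Proof of Theorems~\ref{thm:plain} and~\ref{thm:convex}]
Take $L=\log n$, with setting (P) for Theorem~\ref{thm:plain} and setting (C) for Theorem~\ref{thm:convex}. In (P) we have $I\sim m^2$, so we may replace $m^2$ by $I$ after halving $\eps$. Part 1 follows from Proposition~\ref{prop:upper} and a union bound over the nodes.

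For part 2, Proposition~\ref{prop:lower} shows that every head in the class errs on $\mathcal S'$ with probability at least $n^{-1+c}-e^{-D/3}\ge\eps_0:=\frac12n^{-1+c}$. Use the coupling of Lemma~\ref{lem:stars}, for which $\eps_0n_0=n^{c-o(1)}$. Outside an event of probability $o(1)$, a head that classifies perfectly is correct on all $n_0$ copies. For a fixed head this has probability at most $e^{-\eps_0n_0}=o(1)$, which proves (F1).

For an architecture of size $W=n^{o(1)}$, the event $yS\le0$ on a star with at most $2D$ neighbors is decided in $O(DW)$ steps. By (V1), these events form a family of VC dimension $n^{o(1)}$. By (V2), with probability at least $1-\exp(-n^{c-o(1)})$, every parameter value whose error probability on $\mathcal S'$ is at least $\eps_0$ errs on one of the copies. This proves (F2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
Since $\log D\le\log(D\log n)\le2\log D$, both values of $R$ tend to $\infty$ in part 1 and to $1$ in part 2. Thus $G(R)^2\sim a$ in part 1 and $G(R)^2\sim\rho^2$ in part 2. The stated thresholds are $\sqrt{2\log n/(Da)}$ and $\sqrt{2\log n/(D\rho^2)}$. They tend to zero, so $I\sim m^2$. Now apply part 1 of Theorem~\ref{thm:plain} and part 2 of Theorem~\ref{thm:convex}. For $\theta=0$ the plain head in Proposition~\ref{prop:upper} is graph convolution, and its performance does not depend on $\theta$. This gives the last claim.
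\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Here $a=\frac12$. If $L\le D$ and $\log D=o(\sqrt L)$, then $R=(DL)^{\theta/\sqrt{2L}}\to1$ and $G(R)\sim\frac12\log R$. Hence
\begin{equation}\label{eq:ratio}
\frac{IDG(R)^2}{2L}=(1+o(1))\,\frac{ID\theta^2\log^2(DL)}{16L^2}.
\end{equation}
For part 1 take $L=k\theta\sqrt{ID}\log D$ with a constant $k>0$. Then~\eqref{eq:L} holds, $\log D=o(\sqrt L)$, and $\log(DL)\sim\frac32\log D$. So~\eqref{eq:ratio} tends to $9/(64k^2)$. If $k<3/8$, then Proposition~\ref{prop:upper} gives a head with error rate at most $e^{-L}$. If $k>3/8$, then Proposition~\ref{prop:lower} and part 1 of Lemma~\ref{lem:stars} show that every convex head has error rate at least $\frac12(e^{-(1-c)L}-e^{-D/3})\ge e^{-L}$.

For part 2, note that $\frac38\theta\sqrt{ID_*}\log D_*\sim\log n$. The positive claim follows from part 1 and a union bound. If $D\le(1-\eps)D_*$, take $L=\log n$. Then $\log(DL)\le(3+o(1))\log\log n$, so~\eqref{eq:ratio} is at most $1-\eps+o(1)$, and part 2 of Theorem~\ref{thm:convex} applies.
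\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fix}]
We may assume $m,\theta>0$. All heads use the value $v=sX$. By symmetry we condition on $y_i=1$. The degree $k$ of node $i$ is binomial with mean at least $D/2$, so $P(k\le D/4)\le e^{-D/16}$. Condition on a value $k>D/4$. The pairs $(v_j,z_j)=(t_jm+g_j',\,t_j\theta+g_j)$ are independent and identically distributed, with $g_j,g'_j$ standard normal and $t_j,g_j,g'_j$ independent. Let
\[
\kappa_0=\frac{m\theta}{(1+m)(1+\theta)}\ge\tfrac14\min(m,1)\min(\theta,1).
\]
By Bernstein's inequality~\cite[Section 2.8]{Ver}, an average of $k$ independent variables of sub-exponential norm $O(1)$ deviates from its mean by $u\le1$ or more with probability at most $2e^{-\Omega(ku^2)}$. All constants in this proof are absolute.

For part 1 take $\Psi=\clip_1(z)$. The function $F(u)=\E e^{\clip_1(u+g)}$ is increasing, and its derivative is bounded below by a positive constant on $[-1,1]$. A message has mean
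\[
m\big(aF(\theta)-\bar aF(-\theta)\big)\ge\tfrac m2\big(F(\theta)-F(-\theta)\big)=\Omega(m\min(\theta,1)).
\]
After division by $1+m$ it has mean $\Omega(\kappa_0)$ and sub-exponential norm $O(1)$. The conditional error probability is therefore at most $2e^{-\Omega(k\kappa_0^2)}$.

For part 2 let $H_\alpha$ be the output $\hat x_i$ of the head with $\Psi=\alpha z$, and let $\langle\cdot\rangle$ denote the average over $N_i$. As $\alpha\to0$,
\[
\frac{H_\alpha-H_0}{\alpha}+\rho\theta H_0\ \longrightarrow\ Z:=\langle zv\rangle-(\langle z\rangle-\rho\theta)\langle v\rangle .
\]
We have $\E zv=m\theta$, $\E z=\rho\theta$ and $\E v=\rho m$. The variables $z/(1+\theta)$ and $v/(1+m)$ have sub-Gaussian norm $O(1)$, so their product has sub-exponential norm $O(1)$. With probability at least $1-6e^{-\Omega(k\kappa_0^2)}$ we thus have
\[
|\langle zv\rangle-m\theta|\le m\theta/3,\qquad|\langle z\rangle-\rho\theta|\le(1+\theta)\kappa_0/6,\qquad|\langle v\rangle|\le2(1+m),
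\]
and then $Z\ge m\theta/3>0$. By Fatou's lemma, the upper limit of the error rate as $\alpha\to0$ is at most $e^{-D/16}+6e^{-\Omega(D\kappa_0^2)}$. A sufficiently small $\alpha>0$, depending only on the model parameters, achieves at most twice this bound.
\end{proof}

\end{document}
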